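# Testing Distributions Under an Arbitrary Symmetry Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant's Low Frequency Blindness Theorem says that a tester for a symmetric, weakly continuous property of distributions can use only the frequent elements of the domain. We ask what a tester can use when the property is invariant under an arbitrary permutation group $G$. The answer is the same for every group: with $k$ samples it sees the masses of the orbits that remain after about $k$ points are fixed, and nothing else. This determines the sample complexity of tolerantly distinguishing any two distributions up to any group, within polylogarithmic factors and an arbitrarily small change in the tolerance. It yields a canonical tester for tree-symmetric properties. It also determines, for every transitive group, the cost of ignoring low frequencies. For primitive groups on $n$ points this cost is either polylogarithmic or $\tilde\Omega(\sqrt n)$, and for graph properties it is $\tilde\Theta(\sqrt n)$.

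## 1 Introduction

Properties of distributions that are invariant under all relabelings of the domain $[n]$ are well understood. Valiant [13] showed that one algorithm, the Canonical Tester, is optimal up to a factor $n^{o(1)}$ for all of them that are weakly continuous. It estimates the large probabilities and ignores the small ones. Later work sharpened the resulting bounds for particular properties, for instance to $\Theta(n/\log n)$ for entropy [12, 14].

**Partial Symmetry.** Many domains admit only some relabelings. A property of a distribution on pairs of vertices may be invariant under renaming the vertices. A property of a contingency table may be invariant under permuting rows and columns, and a property of hierarchical data under the automorphisms of a tree. Valiant observed that his tester is far from optimal for a property as simple as the mass of the first half of the domain, but suspected that something like it works beyond full symmetry. We ask:

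> *If a property is invariant under a group $G\le S_n$, which part of a distribution takes the place of its high-frequency elements?*

**Earlier Work.** The lower bounds of [12, 13, 14] match moments of frequencies. They rely on the fact that, up to $S_n$, a sample is described by its collision counts. For a general group this fails. For example, the invariants of a sample can be the parity checks of an arbitrary linear code. The role of the group has been studied for constant-sample testing of Boolean functions [5] and for quantum speedups [4]. We know of no corresponding result for distributions.

Two general results are nearby, and both lose a polynomial factor. Blanc and G. Valiant [6] relate adversaries who corrupt the sample to adversaries who corrupt the distribution, at the cost of a fourth power in the sample size. Bun, Desai and Ferreira Pinto [7] bound the complexity of identity testing against a prescribed family of sets, with a quadratic gap. In our setting the family has to be identified from the group, and the gap is polylogarithmic.

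### 1.1 Our Results

Let $G_B$ be the subgroup of $G$ that fixes every point of $B\subseteq[n]$. We say that the points of $B$ are *pinned*. For $f\in\mathbb R^n$ and distributions $p,q$, put
$$|f|_B=\sum_{O\text{ orbit of }G_B}|f(O)|,\qquad \|f\|_K=\max_{|B|\le K}|f|_B,\qquad d_K(p,q)=\min_{g\in G}\|p-gq\|_K .$$
A test *separates $p$ from $q$ at radius $\rho$* if it accepts every distribution within $L_1$ distance $\rho$ of some $gp$, and rejects every distribution within distance $\rho$ of some $gq$, each with probability at least $2/3$.

**Theorem 1 (Orbit Blindness).** *There is an absolute constant $c>0$ such that the following hold for every $G\le S_n$, all distributions $p,q$, and all $K>0$ and $0<\delta\le1$.*

*(a) If $K\ge1$, then $O(K\log n/\delta^2)$ samples suffice to separate $p$ from $q$ at radius $\frac12d_K(p,q)-\delta$.*

*(b) No test with at most $c\,\delta^3K/\log^{18}n$ samples separates $p$ from $q$ at radius $\frac12d_K(p,q)+\delta$.*

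For $G=S_n$, the quantity $\|p-q\|_K$ is within a factor 2 of the sum of the $K$ largest values $|p(x)-q(x)|$, so part (b) gives low-frequency blindness. The test in part (a) just estimates the masses of a list of sets, and is analyzed by a union bound. Thus, under any group, such a test is nearly optimal once some tolerance is required. We have not optimized the exponent 18, and we do not consider running time.

**A Canonical Tester.** Let $\operatorname{orb}(K)$ be the largest number of orbits of $G_B$ with $|B|\le K$. Section 3 defines the *Pinned Tester*, which has an integer parameter $K\geq 1$.

**Theorem 2.** *Let $\pi$ be $G$-invariant and $(\epsilon,\delta)$-weakly continuous, and let $\alpha<\beta$. The Pinned Tester uses $O((K\log n+\operatorname{orb}(K))/\delta^2)$ samples. If it fails to distinguish $\pi<\alpha$ from $\pi>\beta$, then distinguishing $\pi<\alpha+\epsilon$ from $\pi>\beta-\epsilon$ requires $\Omega(\delta^3K/\log^{18}n)$ samples.*

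The two bounds match up to factors polynomial in $\log n$ and $1/\delta$ for every iterated wreath product of symmetric groups, that is, for tree symmetry of any depth.

**The Cost of Ignoring Low Frequencies.** Call $p,q$ *$k$-alike* if they agree at every point where either exceeds $1/k$. Let $\operatorname{loss}_\delta(G)$ be the infimum of those $\Lambda$ such that, for every $k$, no $k$-alike pair can be separated at radius $\delta$ with at most $k/\Lambda$ samples. Valiant's argument gives $\operatorname{loss}_\delta(S_n)\le 2^{O(\sqrt{\log n})}/\delta$, and this is why his tester is canonical.

Let $\tau(G)$ be the least size of a set $B$ for which every orbit of $G_B$ has at most $n/2$ points.

**Theorem 3.** *For every transitive $G\le S_n$ and $0<\delta\le1/4$,*
$$\Omega\Big(\frac{n}{\tau(G)\log n}\Big)\le \operatorname{loss}_\delta(G)\le O\Big(\frac{n\log^{18}n}{\tau(G)\,\delta^4}\Big).$$

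So for constant $\delta$, low-frequency blindness holds with loss $n^{o(1)}$ exactly when $\tau(G)=n^{1-o(1)}$.

### 1.2 Our Techniques

**Small Clusters.** The pinning lemma [9, 11] says that conditioning on a few variables makes most of the others nearly independent. This is too weak for us, because a tester can search for the few dependencies that remain. We show that, with high probability, every dependent sample point belongs to a cluster of logarithmic size in one fixed sparse hypergraph. The proof combines entropy inequalities with the spread lemma and the maximal-kernel argument of [1, 8].

**Cluster Exchange.** The clusters may reveal which distribution was sampled. We hide this by planting, on each side, the clusters that would form on the other side. Planting creates larger clusters, which are treated in the same way. This recursion is in the style of a cluster expansion, and it replaces the matching of collision statistics.

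**Roadmap.** Section 3 gives the testers. Sections 4–6 construct the hard instances, and Section 7 deduces the three theorems. The longer proofs are in the appendix.

## 2 Definitions

Logarithms are base 2, and $n\ge2$. For a vector $f$ we write $f(A)=\sum_{x\in A}f(x)$ and $|f|=\sum_x|f(x)|$. A permutation acts by $(gf)(x)=f(g^{-1}x)$. The function $\|\cdot\|_K$ is a $G$-invariant seminorm, and $|f|_B$ is nondecreasing in $B$.

**Definition 1** (following [13]). *A property is a real function $\pi$ on distributions. It is $G$-invariant if $\pi(gp)=\pi(p)$ for all $g\in G$. For $0<\delta\leq 1$, it is $(\epsilon,\delta)$-weakly continuous if $|p-q|\le\delta$ implies $|\pi(p)-\pi(q)|\le\epsilon$.*

A *Poisson process of intensity $f$* is a multiset containing $\mathrm{Poi}(f(x))$ copies of each $x$, independently.

**Definition 2.** *A random subset $W$ of a finite set $X$ is $a$-spread if $\Pr[S\subseteq W]\le a^{|S|}$ for every $S\subseteq X$.*

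**Spread Lemma** [8, 10]. *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal F\subseteq2^X$ be an increasing family whose minimal members have size at most $n$, and suppose that some $a$-spread random set always lies in $\mathcal F$. Include each element of $X$ independently with the same probability, at least $C_0a\log n$. The resulting set lies in $\mathcal F$ with probability at least $1/2$.*

This follows from [10, Theorem 1.1], because spreadness forces $\sum_{S\in\mathcal C}a^{|S|}\ge1$ for every cover $\mathcal C$ of $\mathcal F$.

## 3 The Pinned Tester

The upper bound is a minimum-distance test of the kind introduced by Yatracos [15]. The point is that few sets are needed.

*Proof of Theorem 1(a).* Let $d=d_K(p,q)$. For each $g$ choose a $\lfloor K\rfloor$-tuple $B_g$ with $|p-gq|_{B_g}\ge d$. Let $A_g$ be the union of the orbits of $G_{B_g}$ on which $p$ has more mass than $gq$. Then $p(A_g)-(gq)(A_g)\ge d/2$.

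Let $\mathcal A=\{\sigma A_g:\sigma,g\in G\}$. The tuples $B_g$ and $g^{-1}B_g$ determine the coset $G_{B_g}g$, hence the orbit masses of $gq$, hence $A_g$. Since $G_{B_g}$ preserves $A_g$, the further tuple $\sigma B_g$ determines $\sigma A_g$. So $|\mathcal A|\le n^{3K}$.

By Hoeffding's inequality, the empirical distribution $\hat r$ of $O(K\log n/\delta^2)$ samples from $r$ is within $\delta/4$ of $r$ on all of $\mathcal A$, with probability at least $2/3$. Assume that this happens. Accept if there is a $\sigma\in G$ with $|\hat r(A)-(\sigma p)(A)|<d/4$ for all $A\in\mathcal A$.

If $|r-\sigma p|\le d/2-\delta$, the test accepts. Suppose instead that $|r-g'q|\le d/2-\delta$. Given any $\sigma$, take $A=\sigma A_{\sigma^{-1}g'}$. Then
$$(\sigma p)(A)-\hat r(A)\ge d/2-(d/4-\delta/2)-\delta/4>d/4,$$
so the test rejects. □

**Definition 3 (Pinned Tester).** *Form the empirical distribution $\hat r$. Answer "$<\alpha$" if some distribution $p$ has $\pi(p)<\alpha$ and $\|\hat r-p\|_K\le\delta/2$. Otherwise answer "$>\beta$".*

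**Lemma 1.** *With $O((K\log n+\operatorname{orb}(K))/\delta^2)$ samples, the Pinned Tester distinguishes $\pi<\alpha$ from $\pi>\beta$, unless there are $p,q$ with $\pi(p)<\alpha$, $\pi(q)>\beta$ and $\|p-q\|_K\le\delta$.*

*Proof.* The quantity $\|\hat r-r\|_K$ is twice the maximum of $\hat r(A)-r(A)$ over at most $n^K2^{\operatorname{orb}(K)}$ unions of orbits $A$. So it is at most $\delta/2$ with probability at least $2/3$. On this event, an input with $\pi(r)<\alpha$ is answered correctly. A wrong answer on an input with $\pi(r)>\beta$ gives the stated pair, with $q=r$. □

**Discussion.** Here are three examples.

- *Trees.* Let $G$ be an iterated wreath product of nontrivial symmetric groups, acting on the leaves of a tree of depth at most $\log n$. The $G_B$-orbit of a leaf is determined by its lowest ancestor in the subtree spanned by $B$ and the root. Hence $\operatorname{orb}(K)\le K\log n+1$.
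- *Graphs.* Let $S_m$ act on pairs of vertices. Pinning $K$ pairs involves at most $2K$ vertices, so $\operatorname{orb}(K)=O(K^2)$. Here Theorem 2 leaves a quadratic gap, although Theorem 1 does not.
- *Codes.* A linear code $C\subseteq\mathbb F_2^m$ acts on $[m]\times\mathbb F_2$ by adding codewords. Let $p$ be uniform, and let $q$ be uniform on the graph of a codeword. Then $d_K(p,q)$ is the largest fraction of coordinates on which $C$ has rank at most $K$. So for every linear code, this rank profile governs how many random coordinates are needed to tell a corrupted codeword from corrupted noise.

## 4 Step 0: The Pinning Lemma

We now fix an instance of Theorem 1(b). Replacing $q$ by a translate, assume that $\|p-q\|_K=d_K(p,q)=:d$.

If $K\ge n$, then $(p+q)/2$ is within $d/2$ of both $p$ and $q$, and there is nothing to prove. A test with no samples separates nothing. We may therefore assume $1/c\le K<n$, so that $n$ exceeds any desired constant. Put $\eta=\delta/400$.

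Given a subgroup $H$ and a set $S\subseteq[n]$, let $h(S)=\log[H:H_S]$. This is the entropy of the restriction to $S$ of a uniformly random element of $H$, and it is at most $|S|\log n$. Write $I(S;T\mid U)$ for the conditional mutual information between such restrictions. The chain rule and monotonicity apply as usual. For a single point,
$$I(x;S)=\log\big(|Hx|/|H_Sx|\big).$$
Two subsets of an orbit that each fill more than half of it must meet. This gives:

**Fact 1.** *If $x,y$ lie in one $H$-orbit and $I(x;S),I(y;S)<1$, then some element of $H_S$ maps $x$ to $y$.*

**Lemma 2 (Pinning).** *There are $H\le G$ and distributions $p_0,p_1$, with the same mass on each $H$-orbit, such that $|p_0-p|\le d/2$, $|p_1-q|\le d/2$, and for all $S\subseteq[n]$,*
$$\sum_x(p_0+p_1)(x)\,I(x;S)\le 2|S|\log n/K .$$

*Proof.* Let $\Phi(B)=\sum_x(p+q)(x)\log|G_Bx|$, which lies in $[0,2\log n]$. Choose $B$ minimizing $\Phi(B)+2|B|\log n/K$, and let $H=G_B$. Comparison with $\emptyset$ gives $|B|\le K$. Comparison with $B\cup S$ gives the displayed inequality with $p+q$ in place of $p_0+p_1$.

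On each $H$-orbit, transfer a multiple of the heavier of the restrictions of $p$ and $q$ to the lighter one, until their masses agree. This preserves $p+q$, and it moves each distribution by $|p-q|_B/2\le d/2$. □

**Tokens.** Couple $p_0$ and $p_1$ so that the two points always lie in one $H$-orbit. Approximate this coupling by the uniform distribution on a list $(x_i^0,x_i^1)$, $i\in X=[N]$, of pairs from its support. We call the indices $i$ *tokens*. The number $N$ is taken sufficiently large with $n,K,\delta,p,q$ fixed.

Inside $h$ and $I$, a set $U$ of tokens stands for the set of its at most $2|U|$ points. There are only finitely many subsets of $[n]$, so for large $N$ Lemma 2 gives
$$\frac1N\sum_{i\in X}\big(I(x_i^0;U)+I(x_i^1;U)\big)\le\frac{5|U|\log n}{K}\qquad\text{for all }U\subseteq X.\tag{1}$$

## 5 Step 1: The Small Clusters Theorem

Set
$$R=\lceil4\log n\rceil,\quad L=8R^3,\quad J=33R^3,\quad a=\frac{\eta K}{5C_0R^2(L+1)JN},\quad b=\frac a{2L}.$$
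Note that $bN\le aN\le n$, and that $h(U)\le R|U|$ for every set $U$ of tokens.

**Definition 4.** *A token $i\in Z$ is exposed in $Z\subseteq X$ if $I(x_i^s;Z\setminus\{i\})\ge1$ for some $s\in\{0,1\}$.*

By Fact 1, an unexposed token can be switched from one of its points to the other without moving any other token.

Given a hypergraph on $X$, the *components* of $Z\subseteq X$ are those formed by the edges contained in $Z$. A set is *connected* if it has one component. A token is *isolated* in $Z$ if it forms a component by itself.

**Theorem 4 (Small Clusters).** *There are a set $X'\subseteq X$ of size at least $(1-\eta)N$, and a hypergraph on $X$ whose edges have between $2$ and $R$ tokens, with the following properties.*

*(i) If $S\ne\emptyset$ and $|S|+j\le2R$, then at most $b^{-j}$ connected sets of size $|S|+j$ contain $S$.*

*(ii) Let $Z\subseteq X'$ be a random set and $\mathcal G$ an event such that $\Pr[\mathcal G,\ S\subseteq Z]\le(a/2)^{|S|}$ for all $S$. Then the probability that $\mathcal G$ holds and some token is both isolated and exposed in $Z$ is at most $n^{-3}$.*

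The proof is in the appendix. Informally, an edge is a small set whose parts carry information about one another, even after a random background has been pinned. If too many edges met a small set $U$, each new batch of background would reveal more about $U$. That cannot continue for long, because $U$ has little entropy.

## 6 Step 2: The Cluster Exchange Theorem

Set
$$u=\frac b{16R},\qquad w=\frac{\eta u}{3R^2},\qquad M=wN=\Theta(\delta^2K/R^{14}).$$

**Theorem 5 (Cluster Exchange).** *There are random multisets $V_0,V_1$ of points of $[n]$ with the following properties.*

*(i) $V_s$ is the sum of a Poisson process of intensity $Mp_s'$ and an independent multiset of expected size at most $\eta M$. Here $p'_s\geq 0$, $|p_s'|\le1$ and $|p_s'-p_s|\le2\eta$.*

*(ii) $V_0$ and $V_1$ can be coupled so that, with probability at least $0.99$, some element of $H$ maps $V_0$ to $V_1$.*

A *piece* is a connected set $A\subseteq X'$ with $|A|\le R$, together with labels $\omega\in\{0,1\}^A$. For $s\in\{0,1\}$ we define weights $c_s(A,\omega)\ge0$ by induction on $|A|$. A singleton has weight 1 if its label is $s$, and weight 0 otherwise. For $|A|\ge2$, let
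$$f_s(A,\omega)=\sum_{\mathcal P}\prod_{D\in\mathcal P}c_s(D,\omega|_D),\qquad c_s(A,\omega)=f_{1-s}(A,\omega),\tag{2}$$
where $\mathcal P$ ranges over the partitions of $A$ into at least two connected parts.

By induction, the total $c(A)=\sum_\omega c_s(A,\omega)$ does not depend on $s$. It is at most the number of rooted trees with leaf set $A$ in which every inner node has at least two children. A new leaf can be added to such a tree with $m$ leaves in fewer than $3m$ ways, and every tree arises in this manner. Hence
$$c(A)\le(3R)^{|A|-1}.\tag{3}$$

In *world $s$*, draw $\mathrm{Poi}(w^{|A|}c_s(A,\omega))$ copies of each piece, independently. Let $Z$ be the set of tokens drawn. Let $V_s$ contain one copy of $x_i^{\omega_i}$ for each occurrence of a token $i$ with label $\omega_i$.

Call the outcome *tidy* if the pieces drawn are pairwise disjoint, every component of $Z$ has size at most $R$, and no token is both isolated and exposed in $Z$.

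**Lemma 3.** *In either world, the outcome is tidy with probability at least $0.99$.*

The proof is in the appendix.

*Proof of Theorem 5.* The singleton pieces contribute a Poisson process of intensity $Mp'_s$, where $p_s'(x)=|\{i\in X':x_i^s=x\}|/N$. For large $N$ this vector is within $2\eta$ of $p_s$. The larger pieces are independent of the singletons. By Theorem 4(i) and (3), their expected total size is at most
$$N\sum_{j\ge1}b^{-j}(3R)^jw^{j+1}\le M\cdot 6Rw/b\le\eta M .$$
This proves (i).

Let $T$ be a value of $Z$ allowed in a tidy outcome, and let $\omega\in\{0,1\}^T$. Consider the probability in world $s$ that the pieces are disjoint and their labeled union is $(T,\omega)$. It is a sum over the partitions of $T$ into connected parts, so it factors over the components of $T$. By (2), it equals
$$e^{-\Gamma}w^{|T|}\prod_{i\text{ isolated}}\mathbf 1[\omega_i=s]\prod_{\substack{A\text{ component}\\|A|\ge2}}\big(f_0(A,\omega|_A)+f_1(A,\omega|_A)\big),$$
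where $\Gamma=\sum_Aw^{|A|}c(A)$. Only the first product depends on $s$.

We can therefore couple the two worlds so that, with probability at least $0.99$, both are tidy, they have the same $Z$, and their labels differ only on isolated tokens. These tokens are unexposed. By Fact 1, changing the label of one of them has the same effect on the multiset of points as applying an element of $H$. Changing the labels one at a time proves (ii). □

## 7 Step 3: The Orbit Blindness Theorem

The planted pieces are not independent samples from a distribution. We repair this by giving each point a random multiplicity whose law is a mixture of Poisson laws but is nearly Bernoulli. The construction uses the duality between Poisson mixtures and polynomials, familiar from [14].

**Lemma 4.** *Let $\lambda=\eta/R^4$. There are positive measures $\nu^+,\nu^-$ on $[0,1]$, of the same mass $\theta\le\eta\lambda$, such that the laws*
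$$Q=\frac{\mathrm{Poi}(\lambda)+\int\mathrm{Poi}(t)\,d\nu^-(t)}{1+\theta},\qquad Q'=\frac{\mathrm{Ber}(\lambda)+\int\mathrm{Poi}(t)\,d\nu^+(t)}{1+\theta}$$
*differ by at most $2^{-R}$ on every event. The sums here are sums of measures.*

The proof is in the appendix.

*Proof of Theorem 1(b).* Let $m=\lambda M/(1+\theta)=\Theta(\delta^3K/\log^{18}n)$. Suppose that a test with $k$ samples, where $1\le k\le m/1000$, separates $p$ from $q$ at radius $d/2+\delta$. By first applying a uniformly random element of $G$ to its samples, we may assume that its acceptance probability on each input is $G$-invariant.

Given $V_s$, replace each of its elements by an independent $Q$-distributed number of copies. Run the test on $k$ of the resulting elements, drawn without replacement, and reject if there are fewer than $k$. This procedure is $G$-invariant. By Theorem 5(ii), its acceptance probabilities in the two worlds differ by at most $0.01$.

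Now use $Q'$ in place of $Q$ on the Poisson part of $V_s$. This changes any probability by at most $M2^{-R}\le0.01$. The points of the Poisson part that take the Bernoulli branch of $Q'$ form a Poisson process independent of all the other points. Condition on those other points, including the planted ones, and on their Poisson parameters. The copies then form a Poisson process of intensity $mp'_s+\xi$, for a nonnegative vector $\xi$ with
$$\mathbb E|\xi|\le\frac{\theta M+\eta M(\lambda+\theta)}{1+\theta}\le3\eta m .$$

With probability at least $0.98$ we have $|\xi|\le150\eta m$. In that case $p_s'+\xi/m$ is within $152\eta$ of $p_s$, so its normalization $r$ is within $304\eta\le\delta$ of $p_s$. The total intensity is at least $m/2$. By Chebyshev's inequality, fewer than $k$ elements appear with probability at most $8/m\le0.01$. Otherwise the test receives $k$ independent samples from $r$.

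By Lemma 2, $r$ is within $d/2+\delta$ of $p$ in world 0, and of $q$ in world 1. So the original procedure accepts with probability at least $2/3-0.04$ in world 0, and at most $1/3+0.04$ in world 1. This is a contradiction. □

**The Canonical Testing Bound.**

*Proof of Theorem 2.* If the Pinned Tester fails, Lemma 1 gives $p,q$ with $\pi(p)<\alpha$, $\pi(q)>\beta$ and $d_K(p,q)\le\delta$. By invariance and weak continuity, a tester for $\pi<\alpha+\epsilon$ against $\pi>\beta-\epsilon$ separates $p$ from $q$ at radius $\delta$. Apply Theorem 1(b) with $\delta/2$ in place of $\delta$. □

**The Bound for Transitive Groups.**

*Proof of Theorem 3.* Write $\tau=\tau(G)$. Let $\operatorname{cl}(B)$ be the union of the orbits of $G_B$ that have size at most $n/2$. This operation is monotone and commutes with $G$. We claim that
$$|\operatorname{cl}(B)|\le2|B|n/\tau.\tag{4}$$
Suppose that $\operatorname{cl}(B)$ has density $\phi>0$. By transitivity, $\lceil1/\phi\rceil$ random translates of it leave uncovered an expected fraction at most $1/e$ of the domain. So some union $B'$ of at most $2/\phi$ translates of $B$ has $|\operatorname{cl}(B')|>n/2$. Then $G_{B'}$ has no orbit larger than $n/2$, which gives $\tau\le2|B|/\phi$ and proves (4).

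If $p,q$ are $k$-alike, then $|p(x)-q(x)|\le1/k$ for all $x$. At most one orbit of $G_B$ lies outside $\operatorname{cl}(B)$, and $p-q$ sums to zero. Hence $|p-q|_B\le2|\operatorname{cl}(B)|/k$. With $K=\delta\tau k/(4n)$, inequality (4) gives $d_K(p,q)\le\delta$. Theorem 1(b), applied with $\delta/2$, gives the upper bound.

For the lower bound, take a set $B$ of size $\tau$ whose stabilizer has no orbit larger than $n/2$. Some union $A$ of its orbits has $n/4\le|A|\le n/2$. Let $p$ be uniform on $A$, and let $q$ be uniform on $[n]$. These distributions are $(n/4)$-alike, and $d_\tau(p,q)\ge1$. By Theorem 1(a), $O(\tau\log n)$ samples separate them at radius $1/4$. □

For constant $\delta$ we obtain the following values.

| Symmetry | $\tau$ | Loss, up to polylogarithmic factors |
|---|---|---|
| $S_n$ or $A_n$ | $\Theta(n)$ | $1$ |
| $F\wr S_m$ on $m\ge2$ blocks, with $F$ any transitive group | $\lceil m/2\rceil$ | $n/m$ |
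| Rows and columns of an $s\times t$ table, $2\le s\le t$ | $\Theta(s)$ | $t$ |
| $S_m$ on pairs of vertices | $\Theta(m)$ | $\sqrt n$ |
| Cyclic group, or the affine group of $\mathbb F_2^{\log n}$ | $O(\log n)$ | $n$ |

Babai [2, 3] proved that a primitive group not containing $A_n$ has a set of $O(\sqrt n\log n)$ points with trivial pointwise stabilizer. Every such group therefore has loss $\Omega(\sqrt n/\log^2n)$. So no primitive group has loss between polylogarithmic and this bound, which graph symmetry attains up to polylogarithmic factors.

# APPENDIX

## Appendix to Section 5

Let $\Sigma_1,\dots,\Sigma_{(L+1)J}$ be independent random sets of tokens. Each includes every token independently with probability $C_0Ra$, which is less than 1 for large $N$. Put
$$Y_\ell=\Sigma_1\cup\dots\cup\Sigma_{\ell J},\qquad I_\ell(U;V)=\mathbb E\,I(U;V\mid Y_\ell),\qquad\gamma=\frac1{4R}.$$
In such expressions, $I$ is computed for fixed sets and then averaged over the $\Sigma_t$.

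Let $X'$ consist of the tokens $i$ with $\mathbb E\,I(x_i^s;Y_{L+1})\le1/4$ for both values of $s$. By (1) and Markov's inequality, the fraction of tokens outside $X'$ is at most
$$\frac{20\log n}{K}\,(L+1)J\,C_0RaN\le\eta .$$

For $1\le\ell\le L$, call $U$ *$\ell$-stable* if $\mathbb E\,I(U;Y_{\ell+1}\mid Y_\ell)\le\gamma/2$. Subsets of an $\ell$-stable set are $\ell$-stable. Every set of at most $R$ tokens is $\ell$-stable for some $\ell$, because these $L$ quantities sum to at most $h(U)\le R^2=L\gamma/2$.

**Definition 5.** *A set $e$ of between $2$ and $R$ tokens is an edge of level $\ell$ if it is $\ell$-stable and $I_\ell(P;e\setminus P)\ge\gamma$ for every nonempty proper subset $P$ of $e$. Our hypergraph consists of the edges of all levels $1\le\ell\le L$.*

**Lemma 5.** *Let $j\ge1$ and $|U|+j\le2R$. At most $La^{-j}$ sets of size $j$ have the form $e\setminus U$ for an edge $e$ that meets $U$.*

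*Proof.* Otherwise, for some $\ell$, the edges of level $\ell$ give a family $\mathcal P$ of more than $a^{-j}$ such sets. Choose an inclusion-maximal set $\kappa$ that is contained in more than $a^{|\kappa|-j}$ members of $\mathcal P$. The empty set has this property and no set of size at least $j$ does, so $|\kappa|<j$.

Let $\mathcal P'=\{P\setminus\kappa:\kappa\subseteq P\in\mathcal P\}$. By the maximality of $\kappa$, a uniformly random member of $\mathcal P'$ is $a$-spread. Its size is at most $R\le n$. By the Spread Lemma, each $\Sigma_t$ contains a member of $\mathcal P'$ with probability at least $1/2$.

Put $V=U\cup\kappa$. Each $P\in\mathcal P'$ is a nonempty proper subset of an edge $e$ of level $\ell$ with $e\setminus P\subseteq V$. Hence $P$ is $\ell$-stable and $I_\ell(P;V)\ge\gamma$.

Fix $t$ with $\ell J<t\le(\ell+1)J$, and let $Y'=\Sigma_1\cup\dots\cup\Sigma_{t-1}$. Since $Y_\ell\subseteq Y'\subseteq Y_{\ell+1}$,
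$$I(P;V\mid Y_\ell)\le I(P;V\cup Y'\mid Y_\ell)\le I(P;Y_{\ell+1}\mid Y_\ell)+I(P;V\mid Y').$$
So $\mathbb E\,I(P;V\mid Y')\ge\gamma/2$ for each fixed $P\in\mathcal P'$. As $\Sigma_t$ is independent of $Y'$, it follows that $\mathbb E\,I(\Sigma_t;V\mid Y')\ge\gamma/4$.

Summing over the $J$ values of $t$ with the chain rule gives $J\gamma/4\le h(V)\le2R^2$. But $J\gamma/4=33R^2/16$, a contradiction. □

**Lemma 6.** *Let $i\in X'$ and $x\in\{x_i^0,x_i^1\}$. Let $\kappa\subseteq X\setminus\{i\}$ satisfy $|\kappa|<R$ and $\mathbb E\,I(x;\kappa\cup\Sigma_1)\ge1/2$. Then some edge $e$ satisfies $i\in e\subseteq\kappa\cup\{i\}$.*

*Proof.* Choose $\ell$ such that $\kappa\cup\{i\}$ is $\ell$-stable. Since $\Sigma_1\subseteq Y_\ell\subseteq Y_{L+1}$,
$$I_\ell(x;\kappa)=\mathbb E\,I(x;\kappa\cup Y_\ell)-\mathbb E\,I(x;Y_\ell)\ge1/4>\gamma|\kappa| .$$
Choose $W\subseteq\kappa$ maximizing $I_\ell(x;W)-\gamma|W|$. The maximum is positive, so $W\ne\emptyset$. The set $e=W\cup\{i\}$ is $\ell$-stable.

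Split $e$ into two nonempty parts, and let $P$ be the part that does not contain $i$. By the choice of $W$,
$$I_\ell(P;e\setminus P)\ge\mathbb E\,I\big(P;x\mid(W\setminus P)\cup Y_\ell\big)=I_\ell(x;W)-I_\ell(x;W\setminus P)\ge\gamma|P| .$$
Mutual information is symmetric, so $e$ is an edge. □

*Proof of Theorem 4.* (i) Let $A\supseteq S$ be connected. Whenever $S\subseteq U\subsetneq A$, some edge inside $A$ meets both $U$ and $A\setminus U$. So $A$ can be grown from $S$ by repeatedly adding sets of the kind counted in Lemma 5. There are at most $2^j$ sequences of sizes for the added sets, and each sequence allows at most $L^ja^{-j}$ choices. The total is at most $(2L/a)^j=b^{-j}$.

(ii) Fix $i\in X'$ and $x\in\{x_i^0,x_i^1\}$, and let $W=Z\setminus\{i\}$. Let $E$ be the event that $\mathcal G$ holds, $i$ is an isolated token of $Z$, and $I(x;W)\ge1$. We claim that $\Pr[E]\le(a/2)2^{-R}$.

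Suppose not. Then $\Pr[S\subseteq W\mid E]<2^R(a/2)^{|S|}$ for all $S$. Choose an inclusion-maximal set $\kappa$ with $\Pr[\kappa\subseteq W\mid E]\ge a^{|\kappa|}$. Comparing the two bounds gives $|\kappa|<R$.

Conditioned on $E$ and on $\kappa\subseteq W$, the set $W\setminus\kappa$ is $a$-spread, by the maximality of $\kappa$. It always lies in the increasing family $\{T:I(x;\kappa\cup T)\ge1\}$. A minimal member of this family has at most $n$ tokens, since each of its tokens must supply a point that the others do not. The Spread Lemma now gives $\mathbb E\,I(x;\kappa\cup\Sigma_1)\ge1/2$.

By Lemma 6, $i$ lies in an edge contained in $\kappa\cup\{i\}$. But some outcome in $E$ has $\kappa\cup\{i\}\subseteq Z$, and $i$ is isolated in that outcome. This contradiction proves the claim.

Summing over $i$ and $x$ gives a total probability of at most $aN2^{-R}\le n^{-3}$. □

## Appendix to Section 6

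*Proof of Lemma 3.* Labels play no part here, so we ignore them. For the analysis only, draw $\mathrm{Poi}(u)$ extra singleton pieces at each token of $X'$. Let $Z^+\supseteq Z$ be the union of all the pieces, including the extra ones. The rate $\mu(A)$ at which a set $A$ is drawn now satisfies
$$u\le\mu(\{i\})\le2u,\qquad\mu(A)=w^{|A|}c(A)\le(u/R)^{|A|}\quad(|A|\ge2),$$
where the last bound uses (3).

By Theorem 4(i), the original pieces containing a nonempty set $S$ have total rate at most
$$\sum_{j\ge0}b^{-j}(u/R)^{|S|+j}\le2(u/R)^{|S|}.$$
Including the extra pieces, we get
$$\sum_{A\supseteq S}\mu(A)\le(2u)^{|S|}.\tag{5}$$

Let $\mathcal G$ be the event that all the pieces are pairwise disjoint and that every component of $Z^+$ has size at most $R$.

*The event $\mathcal G$ is likely.* By (5), some token is covered twice with probability at most $N(2u)^2$. This tends to zero as $N$ grows, because $uN$ is fixed.

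If $S\subseteq Z^+$, then $S$ can be partitioned into blocks that lie in distinct drawn pieces. For a Poisson process, the expected number of tuples of distinct pieces containing the respective blocks is the product of the corresponding rates. There are at most $|S|^{|S|}$ partitions of $S$, so (5) gives
$$\Pr[S\subseteq Z^+]\le(2u|S|)^{|S|}.$$

A component with more than $R$ tokens contains a connected set of some size $j$ with $R<j\le2R$, found by adding one edge at a time. By Theorem 4(i), such a set occurs in $Z^+$ with probability at most
$$\sum_{j=R+1}^{2R}Nb^{1-j}(4Ru)^j\le bN\sum_{j>R}4^{-j}\le n^{-3}.$$

*On $\mathcal G$, the set $Z$ is spread.* Call $T\subseteq X'$ *admissible* if its components have size at most $R$. Subsets of admissible sets are admissible. For admissible $T$, the probability $\Pr[\mathcal G,\ Z^+=T]$ is a constant independent of $T$ times
$$\Psi(T)=\sum_{\mathcal P}\prod_{A\in\mathcal P}\mu(A),$$
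where $\mathcal P$ ranges over the partitions of $T$ into connected sets.

Fix $i\in T$. Then $\Psi(T)=\sum_A\mu(A)\Psi(T\setminus A)$, where $A$ ranges over the connected subsets of $T$ that contain $i$. Each such $A$ lies in the component of $i$, which has at most $R$ tokens. Splitting $A\setminus\{i\}$ into singletons shows that $\Psi(T\setminus\{i\})\ge u^{|A|-1}\Psi(T\setminus A)$. Therefore
$$\frac{\Psi(T)}{\Psi(T\setminus\{i\})}\le\sum_A\mu(A)u^{1-|A|}\le2u+\frac uR\Big(1+\frac1R\Big)^{R-1}\le3u .$$
Remove the tokens of $S$ one at a time, and sum over the admissible sets $T\supseteq S$. This gives
$$\Pr[\mathcal G,\ S\subseteq Z]\le\Pr[\mathcal G,\ S\subseteq Z^+]\le(3u)^{|S|}\le(a/2)^{|S|}.$$

So Theorem 4(ii) applies to $Z$. The event $\mathcal G$ implies the first two conditions for tidiness. Hence the outcome is untidy with probability at most $4Nu^2+2n^{-3}$, which is below $0.01$ for large $n$ and $N$. □

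## Appendix to Section 7

*Proof of Lemma 4.* Markov's inequality for polynomials states that $\max_{[0,1]}|f'|\le2R^2\max_{[0,1]}|f|$ when $\deg f\le R$. Applying it twice gives
$$|f(\lambda)-f(0)-\lambda f'(0)|\le2\lambda^2R^4\max_{[0,1]}|f| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[0,1]$, of total variation at most $2\lambda^2R^4$, such that
$$f(\lambda)-f(0)-\lambda f'(0)=\int f\,d\nu\qquad\text{whenever }\deg f\le R.\tag{6}$$
Taking $f=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $\theta\le\lambda^2R^4=\eta\lambda$.

For a set $E$ of nonnegative integers, let $F(t)=\Pr[\mathrm{Poi}(t)\in E]$. Then $F(0)+\lambda F'(0)=\Pr[\mathrm{Ber}(\lambda)\in E]$. The $j$th derivative of $F$ is the expected $j$th forward difference of the indicator of $E$, so its absolute value is at most $2^j$. Thus on $[0,1]$, $F$ is within $2^{R+1}/(R+1)!$ of its Taylor polynomial of degree $R$ at $0$.

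Applying (6) to that polynomial gives
$$|Q(E)-Q'(E)|\le\frac{1+2\theta}{1+\theta}\cdot\frac{2^{R+1}}{(R+1)!}\le2^{-R},$$
where the last inequality holds for $R\ge8$. □
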